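# A long-step variance-reduced method for minimum-cost flow and pairwise empirical risk minimization in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for regularized finite sums in which every term depends on one coordinate or on the difference of two coordinates. For arbitrary Lipschitz convex losses it finds an $\epsilon$-suboptimal point in $\tilde{\mathcal O}(n+d)$ operations, where $n$ is the number of samples and $d$ is the dimension. Only logarithmic factors are hidden, and no condition number appears. The algorithm also computes exact minimum-cost flows, maximum flows and bipartite matchings in $m\log^{\mathcal O(1)}(mU)$ expected time, on graphs with $m$ arcs and integer data bounded by $U$. The best previous bound for sparse graphs was $m^{1+o(1)}$, with a superpolylogarithmic overhead. The outer loop builds a static family of cuts in each of logarithmically many iterations. The inner loop is a new variance-reduced method for sparse linear inequalities, whose total cost is nearly linear in the size of the system and the $\ell_1$ norm of a solution.

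## 1. Introduction

Many estimators in machine learning are solutions of

$$\operatorname*{minimize}_{w\in[-B,B]^d}\quad F(w)\triangleq\sum_{i=1}^n f_i(x_i^\top w)+R(w),\tag{1}$$

with convex losses $f_i$ and a convex, possibly non-smooth regularizer $R$. Liu, Hsieh, Lee and Sun (2017) approach such problems with two loops. The outer loop builds a compact model of the local geometry, and the inner loop runs a variance-reduced method on the resulting subproblem. For smooth, strongly convex and self-concordant losses they state a cost of $\tilde{\mathcal O}(d(n+\sqrt{\kappa d})\log\frac1\epsilon)$, where $\kappa$ is the condition number. The ideal bound for any such method is the size of the data times logarithmic factors, with no dependence on smoothness or conditioning.

For general data this ideal is out of reach even for least squares. The main class for which least squares attains it is that of *pairwise designs*, in which each $x_i$ is $e_j-e_k$ or $\pm e_j$ (Spielman and Teng, 2004). We show that on this class it is attained for all Lipschitz convex losses and separable regularizers. This covers $\ell_1$-regularized logistic regression from paired comparisons, ranking with the hinge loss, and total variation denoising on any graph.

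The hard case is the hinge loss, for which (1) is the dual of minimum-cost flow. Chen et al. (2022) solve minimum-cost flow in $m^{1+o(1)}$ time for polynomially bounded data. To our knowledge, a bound of $m\log^{\mathcal O(1)}m$ was open, even for maximum bipartite matching. We prove the following.

- Minimum-cost flow with integer capacities, costs and demands of magnitude at most $U$ can be solved exactly in expected time $m\log^{\mathcal O(1)}(2mU)$ (Theorem 12).
- Problem (1) with a pairwise design can be solved to accuracy $\epsilon$ with $\tilde{\mathcal O}(n+d)$ operations and function evaluations (Theorem 13).
- Suppose a system of linear inequalities has size $N$, bounded entries, boundedly many nonzeros in each row and column, and a solution of $\ell_1$ norm at most $\rho$. Then it can be solved to additive error $\epsilon$ in time $\tilde{\mathcal O}(N+\rho/\epsilon)$ (Theorem 9).

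The third result drives the first two. A long interior-point step for a flow problem can be written as such a system, with $\rho/\epsilon=\tilde{\mathcal O}(m)$. Mirror-prox would solve it in about $\rho/\epsilon$ iterations, each of cost $N$. Our method needs about $\rho/\epsilon$ operations in total. No dynamic graph data structure is used before the final rounding.

We count arithmetic operations, comparisons, floors, evaluations of $\exp$ and $\log$, and uniform random draws at unit cost. Appendix I shows that, for integer flow problems, the steps introduced here need only numbers of logarithmic length. Logarithms are natural unless marked otherwise.

Section 2 describes the method. Section 3 reviews earlier work and states the results we import. Section 4 contains the analysis and Section 5 the applications. The longer proofs are in the appendix.

## 2. A long-step variance-reduced method

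Let $(V,E)$ be a weakly connected directed multigraph with $m$ arcs and no loops. Its incidence matrix $A$ is defined by $(A\pi)_e=\pi_k-\pi_j$ for $e=(j,k)$. Both applications reduce to the primal-dual pair

$$\min\{c^\top y:\ A^\top y=b,\ y\ge0\},\qquad \max\{b^\top\pi:\ s\triangleq c-A\pi\ge0\}.\tag{2}$$

Whenever $A^\top y=b$, the gap $c^\top y-b^\top\pi$ equals $y^\top s$. The iterates stay in the wide neighborhood

$$\mathcal N(\mu)=\{(\pi,y):\ A^\top y=b,\quad y,s>0,\quad y_es_e\ge\mu\ \text{ for all } e,\quad y^\top s\le12m\mu\}.$$

Fix $(\pi,y)\in\mathcal N(\mu)$. Products and quotients of vectors are entrywise. We describe a candidate pair $(\pi',y')$, with slack $s'$, in the scaled coordinates

$$u=s'/s,\qquad v=y's/\mu.$$

We also put $p=ys/\mu\ge\mathbf 1$ and $\sigma=m+\mathbf 1^\top p\le13m$.

The local geometry is modeled by cuts. Ignore directions and give arc $e$ the capacity $1/s_e$. For $S\subset V$, let $\partial S$ be the set of arcs with exactly one end in $S$, and let $\operatorname{cap}(S)$ be their total capacity. Let $\mathcal C$ be a *congestion approximator* for these capacities. This is a family of vertex sets with a polylogarithmic quality parameter $\alpha$, described in Theorem 1. We search for $\pi'$ in the form

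$$\pi'=\pi-\sum_{S\in\mathcal C}z_S\frac{\mathbf 1_S}{\operatorname{cap}(S)},\qquad\text{so that}\qquad u=\mathbf 1+Mz,\qquad M_{eS}\triangleq\frac{(A\mathbf 1_S)_e}{s_e\operatorname{cap}(S)}.\tag{3}$$

Every column of $M$ has $\ell_1$ norm one. The subproblem asks for $(z,v)$ such that, with $u=\mathbf 1+Mz$,

$$u\ge0,\qquad v\ge0,\qquad u+v\ge2\cdot\mathbf 1,\qquad M^\top(v-p)=0,\qquad \frac{p^\top u+\mathbf 1^\top v}{\sigma}\le1.\tag{4}$$

The third constraint restores centrality, the fourth conserves flow across the cuts, and the fifth reduces the gap. A *$\delta$-solution* is a pair $(z,v)$ that violates each scalar constraint of (4) by at most $\delta$.

> **Algorithm 1: Outer loop**
>
> **Input:** $(\pi,y)\in\mathcal N(\mu)$ and an accuracy $\epsilon$.
>
> While $12m\mu>\epsilon$:
>
> 1. Build a congestion approximator $\mathcal C$ for the capacities $1/s_e$.
> 2. Find a $\delta$-solution $(z,v)$ of (4), with $\delta=1/(300\alpha)$, by Lemma 10.
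> 3. Define $\pi'$ by (3) and set $y'=\mu v/s$. Find a signed flow $f$ with $A^\top f=b-A^\top y'$ and $|f_e|\le2\alpha\delta\mu/s_e$. Add $f$ to $y'$.
> 4. Set $(\pi^+,y^+)=\frac14(\pi,y)+\frac34(\pi',y')$.
> 5. If $(\pi^+,y^+)\in\mathcal N(\mu/3)$ and $s^+\ge s/5$, replace $(\pi,y,\mu)$ by $(\pi^+,y^+,\mu/3)$. If this test fails, or a subroutine aborts or overruns its time limit, repeat with fresh randomness.
>
> **Return** $(\pi,y)$.

Step 2 rewrites (4) as a system $G\xi\le g$. The matrix $G\in[-1,1]^{N_1\times N_2}$ has at most $\Delta$ nonzeros in each row and column. Put $N=N_1+N_2$ and

$$K=\begin{pmatrix}0&G\\-G^\top&0\end{pmatrix},\qquad \ell=\begin{pmatrix}-g\\0\end{pmatrix}.$$

> **Algorithm 2: Inner loop**
>
> **Input:** $G$, $g$ and a number $\rho\ge\max\{N,\|g\|_\infty\}$.
>
> Set $Q=300\rho\log(2\rho)$ and $T=\lceil2\log(4Q)\rceil$. Let $h$ be the largest power of two with $h\le1/(200T\Delta^2Q^2)$. Set $\theta=\phi=Z=0\in\mathbb R^N$.
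>
> Repeat $T/h$ times:
>
> 1. Let $\lambda_i=8\Delta T(1+2e^{\phi_i/2})^2$. Draw independent $\chi_i\sim\mathrm{Bernoulli}(h\lambda_i)$. Coordinate $i$ *fires* if $\chi_i=1$.
> 2. Let $\nu_i=he^{\phi_i}+\chi_i(e^{\theta_i}-e^{\phi_i})/\lambda_i$.
> 3. Update $\theta\leftarrow\theta+K\nu+h\ell$ and $Z\leftarrow Z+\nu$.
> 4. *Refresh* every $i$ with $|e^{\theta_i/2}-e^{\phi_i/2}|>1$, by replacing both $\theta_i$ and $\phi_i$ with $(\theta_i+\phi_i)/2$.
> 5. Abort if $e^{\phi_i}>Q$ for some $i$.
>
> **Return** the last $N_2$ coordinates of $Z/T$.

Three comments explain Algorithm 2.

1. The vector $\nu$ is an unbiased estimate of $he^\theta$, with the snapshot $e^\phi$ as control variate. Step 3 is therefore a stochastic multiplicative-weights step for the game with payoff $G$. Heavy coordinates fire more often, which gives all coordinates the same variance bound.
2. Step 4 is the key step. The usual refresh would set $\phi_i\leftarrow\theta_i$. We move both numbers to their midpoint instead. This preserves $\theta_i+\phi_i$ and lowers $e^{\theta_i}+e^{\phi_i}$ by exactly $(e^{\theta_i/2}-e^{\phi_i/2})^2>1$. The potential that proves convergence therefore also pays for every refresh.
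3. The $T/h$ steps are not executed one at a time. Between firings and refreshes every coordinate moves linearly, so a priority queue can jump from one event to the next.

## 3. Related work

### 3.1 First-order methods

Randomized multiplicative weights for matrix games go back to Grigoriadis and Khachiyan (1995). Consider a game of size $N$ with bounded entries and boundedly many nonzeros per row and column. Mirror-prox (Nemirovski, 2004) solves it to accuracy $\epsilon$ in time $\tilde{\mathcal O}(N/\epsilon)$. The coordinate methods of Carmon et al. (2020) take time $\tilde{\mathcal O}(N+\min\{\epsilon^{-2},\sqrt N/\epsilon\})$, and they are the closest predecessors of our inner loop. Our application needs $\epsilon\approx1/N$, where their bound is $N^{3/2}$.

The table of snapshots is in the spirit of SAGA (Defazio et al., 2014). Pulling an iterate toward a snapshot appears in Allen-Zhu (2017) and in Alacaoglu and Malitsky (2022). Relative entropy is the classical conserved quantity for the underlying continuous dynamics (Hofbauer and Sigmund, 1998). What is new is the coordinatewise averaging rule and the bound it gives on the total work.

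Sherman (2013) and Kelner et al. (2014) combined first-order methods with combinatorial preconditioners to approximate undirected maximum flow. Peng (2016) made this approach nearly linear. These methods depend polynomially on $1/\epsilon$.

### 3.2 Newton-type methods

Interior-point methods with Laplacian solvers give minimum-cost flow in $\tilde{\mathcal O}(m^{3/2})$ time (Daitch and Spielman, 2008) and in $\tilde{\mathcal O}(m+|V|^{3/2})$ time (van den Brand et al., 2021). Chen et al. (2022) reached $m^{1+o(1)}$, also for separable convex costs, and van den Brand et al. (2023) gave a deterministic version. Both use multilevel dynamic data structures with superpolylogarithmic overhead. For general dense designs, Liu et al. (2025) solve empirical risk minimization in $\tilde{\mathcal O}(nd+d^6\sqrt n)$ time.

The closest predecessor of our outer loop is the work of Jiang, Kyng and Zöcklein (2026). They solve dense linear programs in matrix multiplication time with logarithmically many long steps. Each step uses one matrix inverse and a randomized coordinate method of quadratic cost. Like them, we rely on the classical $\ell_1$ stability of the central path (see Vavasis and Ye, 1996). The wide neighborhood is due to Kojima, Mizuno and Yoshise (1989). We replace the matrix inverse by a congestion approximator, and the nonlinear centering equation by the linear system (4).

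### 3.3 Congestion approximators and flow rounding

We use two graph algorithms as black boxes. The structure in the first originates with Räcke (2002).

**Theorem 1** (Räcke, Shah and Täubig, 2014; Peng, 2016; Li, Rao and Wang, 2025; Sherman, 2013). *Consider a connected undirected graph with $m$ edges and positive capacities $\gamma_e$ whose ratios are at most $W$. There is a known $\alpha=\log^{\mathcal O(1)}(2mW)$, $\alpha\ge1$, for which the following holds. A randomized algorithm running in time $m\log^{\mathcal O(1)}(2mW)$ returns a family $\mathcal C$ of nonempty proper vertex sets such that, with probability at least $9/10$:*

*(a) Every vertex lies in at most $\alpha$ sets of $\mathcal C$.*

*(b) If $\mathbf 1^\top r=0$ and $|\mathbf 1_S^\top r|\le\operatorname{cap}(S)$ for all $S\in\mathcal C$, then $r=A^\top f$ for some $f$ with $|f_e|\le\alpha\gamma_e$.*

*Given such $\mathcal C$ and $r$, a vector $f$ with $A^\top f=r$ and $|f_e|\le2\alpha\gamma_e$ can be computed in time $m\log^{\mathcal O(1)}(2mW)$.*

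The last sentence is Sherman's algorithm with approximation factor two. Statements for integer capacities apply after scaling and rounding the capacities within a factor of two.

**Theorem 2** (see Kang and Payor, 2015). *Given a flow that meets integer demands, one can round every arc value up or down to an integer, preserving the demands and without increasing the cost, in time $\mathcal O(m\log(2m))$.*

## 4. Convergence analysis

### 4.1 Preliminaries on cuts and the central path

Throughout this section $\mathcal C$ satisfies (a) and (b) of Theorem 1 for the capacities $1/s_e$. The dual form of (b) says that every potential is a short combination of cuts.

**Proposition 3.** *For every $\eta\in\mathbb R^V$ there are $z$ and $\beta$ with*

$$\eta=\beta\mathbf 1+\sum_{S\in\mathcal C}z_S\frac{\mathbf 1_S}{\operatorname{cap}(S)},\qquad \|z\|_1\le\alpha\sum_e\frac{|(A\eta)_e|}{s_e}.$$

Recall that if both programs in (2) are strictly feasible, then for every $\mu>0$ there is a feasible pair with $y'_es'_e=\mu$ for all $e$ (Wright, 1997, Chapter 2). This central pair solves the subproblem.

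**Proposition 4.** *If $(\pi,y)\in\mathcal N(\mu)$, then (4) has an exact solution with $\|u\|_1+\|v\|_1\le13m$ and $\|z\|_1\le14\alpha m$.*

A single entry of this solution may be of order $m$. This is why we need an inner solver whose cost is governed by the $\ell_1$ norm.

### 4.2 Outer loop analysis and stopping criterion

An approximate solution of (4) reduces $\mu$ by a constant factor.

**Theorem 5.** *Let $(\pi,y)\in\mathcal N(\mu)$.*

*(i) If $(z,v)$ is a $1/(300\alpha)$-solution of (4), then Step 3 of Algorithm 1 can be carried out by Theorem 1. The resulting pair has $A^\top y'=b$, and its coordinates $(u,v)$ violate the inequalities of (4) by at most $1/100$.*

*(ii) Let $(\pi',y')$ be any pair with $A^\top y'=b$ whose coordinates violate the inequalities of (4) by at most $1/40$. Then Step 4 gives $(\pi^+,y^+)\in\mathcal N(\mu/3)$ and $s^+\ge s/5$.*

Every accepted pair is feasible and has gap at most $12m\mu$. The stopping rule therefore certifies the accuracy of the output.

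Call a network *bipartite* if $V=V_1\sqcup V_2$ and every arc goes from $V_1$ to $V_2$. Such networks have a simple starting point.

**Lemma 6.** *Let (2) be a bipartite instance with a feasible flow and with $\|c\|_\infty,\|b\|_1\le U$, where $U\ge1$. Put $\Gamma=|V|U$. For every arc, add a reverse arc of cost $2\Gamma$. No optimal flow of the enlarged network uses a reverse arc, and a point of $\mathcal N(\Gamma U/2)$ for that network can be found in linear time.*

### 4.3 Inner loop analysis

One potential function gives both the accuracy of Algorithm 2 and its number of events.

**Lemma 7.** *Suppose $G\xi^*\le g$ for some $\xi^*\ge0$ with $\|\xi^*\|_1\le\rho$. Then Algorithm 2 aborts with probability at most $1/10$. If it does not abort, its output satisfies $G\xi\le g+\mathbf 1$. The expected number of refreshes is $\mathcal O(\rho\log\rho)$, and the expected number of firings is $\mathcal O(\Delta\rho\log^3\rho)$.*

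**Lemma 8.** *Algorithm 2 can be simulated with $\mathcal O(\Delta N\log N)$ operations for initialization and output, plus $\mathcal O(\Delta\log N)$ operations for each firing and each refresh.*

**Theorem 9.** *Let $G\in[-1,1]^{N_1\times N_2}$ have at most $\Delta$ nonzeros in each row and column. Suppose $G\xi^*\le g$ for some $\xi^*\in\mathbb R^{N_2}$ with $\|\xi^*\|_1\le\rho$. Given $\rho$ and $\epsilon>0$, put $\bar\rho=N_1+2N_2+\rho/\epsilon$. In expected time $\mathcal O(\Delta^2\bar\rho\log^4\bar\rho)$ one can either find $\xi$ with $G\xi\le g+\epsilon\mathbf 1$ or abort. The probability of aborting is at most $1/10$.*

*Proof.* Run Algorithm 2 with the matrix $[G,-G]$, the radius $\bar\rho$, and the right-hand sides $\min\{g_i/\epsilon,\bar\rho\}$. Since $\|G\xi^*/\epsilon\|_\infty\le\bar\rho$, these right-hand sides lie in $[-\bar\rho,\bar\rho]$. For the same reason, the positive and negative parts of $\xi^*/\epsilon$ form a nonnegative solution. Return $\epsilon$ times the difference of the two halves of the output, and apply Lemmas 7 and 8. ∎

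A cut may contain many arcs, so (4) does not have sparse rows and columns. We replace each long row or column by a binary tree of auxiliary variables. This increases the $\ell_1$ norm and the error only by polylogarithmic factors.

**Lemma 10.** *If $(\pi,y)\in\mathcal N(\mu)$, then a $1/(300\alpha)$-solution of (4) can be found with probability at least $9/10$, in expected time $\mathcal O(\alpha^5m\log^6(2\alpha m))$.*

The two loops now combine as follows.

**Theorem 11.** *Let (2) be a bipartite instance with a feasible flow, optimal value $\mathrm{OPT}$, and $\|c\|_\infty,\|b\|_1\le U$, where $U\ge1$. For $0<\epsilon\le1/2$, a feasible $\pi$ with $b^\top\pi\ge\mathrm{OPT}-\epsilon$ can be computed in expected time $m\log^{\mathcal O(1)}(2mU/\epsilon)$. If $b$ and $c$ are integral, an optimal integral flow can be computed in expected time $m\log^{\mathcal O(1)}(2mU)$. The outputs are always correct.*

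*Proof.* Run Algorithm 1 on the enlarged network of Lemma 6. It stops after $k=\mathcal O(\log(2mU/\epsilon))$ accepted steps.

The slacks of an arc $e$ and its reverse sum to $c_e+2\Gamma\le3\Gamma$. All slacks start at $\Gamma/2$ or more (Appendix D), and each accepted step shrinks them by at most a factor of five. The capacity ratio is therefore always at most $6\cdot5^k$, which is polynomial in $2mU/\epsilon$.

By Theorem 1 and Lemma 10, an attempt takes expected time $m\log^{\mathcal O(1)}(2mU/\epsilon)$ when $\mathcal C$ is valid. Use ten times this bound as its time limit. By Theorem 5, an attempt can fail only if $\mathcal C$ is invalid, the inner loop aborts, or the limit is exceeded. These events have total probability at most $3/10$. Hence the expected number of attempts is $\mathcal O(k)$.

The final pair is feasible and has gap at most $\epsilon$. Its potential $\pi$ is also feasible for the original network, which has the same optimal value. This proves the first claim.

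For the second, take $\epsilon=1/2$ and round the final flow by Theorem 2. Its cost is an integer at most $\mathrm{OPT}+1/2$, and $\mathrm{OPT}$ is an integer. So the rounded flow is optimal, and by Lemma 6 it uses no reverse arc. ∎

## 5. Applications

**Theorem 12 (Minimum-cost flow).** *Consider a feasible minimum-cost flow problem on a directed graph with $m$ arcs and no isolated vertices. Suppose the capacities, costs and demands are integers of magnitude at most $U\ge1$. A Las Vegas algorithm computes an optimal integral flow in expected time $m\log^{\mathcal O(1)}(2mU)$.*

*Proof.* We use the standard reduction to an uncapacitated problem. Replace each arc $e=(j,k)$, of capacity $U_e$ and cost $c_e$, by a new vertex $q_e$ of demand $U_e$ and two uncapacitated arcs. The arc $(j,q_e)$ has cost $c_e$, and the arc $(k,q_e)$ has cost zero. Lower the demand of $k$ by $U_e$.

A flow value $y_e\in[0,U_e]$ corresponds to the values $y_e$ and $U_e-y_e$ on the two new arcs. This is a cost-preserving bijection between feasible flows. The new network is bipartite, so Theorem 11 applies to each of its components. ∎

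Maximum flow is the special case with zero demands, zero costs, and one return arc of cost $-1$. Maximum bipartite matching, the assignment problem and optimal transport on a graph are also special cases. With polynomially bounded integer data, each is solved exactly in $m\log^{\mathcal O(1)}m$ expected time.

We now return to (1). Penalties on differences of coordinates, such as total variation, can be included among the $f_i$.

**Theorem 13 (Pairwise empirical risk minimization).** *Suppose each $x_i$ is $e_j-e_k$ or $\pm e_j$, and $R(w)=\sum_jr_j(w_j)$. Let every $f_i$ and $r_j$ be convex and $L$-Lipschitz on $[-2B,2B]$, where $L,B\ge1$. For $0<\epsilon\le1/2$, a Las Vegas algorithm finds an $\epsilon$-suboptimal point of (1) with*

$$(n+d)\log^{\mathcal O(1)}\big((n+d)LB/\epsilon\big)$$

*operations and scalar function evaluations in expectation.*

The proof interpolates each term at geometrically spaced points around the current iterate. Minimizing the interpolant is an instance of (2), and doing so halves the suboptimality up to a small additive error.

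## 6. Summary and discussion

On pairwise designs, minimizing arbitrary convex losses to high accuracy costs no more than reading the data, up to logarithmic factors. The same holds for exact minimum-cost flow. The graph structure is rebuilt only logarithmically many times. In between, the main work is a first-order method that charges each update of a snapshot to a unit drop in its potential.

The method is randomized, and its logarithmic exponents are large and have not been optimized. We have not implemented it and make no claim about practical performance. The results do not cover general sparse designs. The inner loop uses no graph structure, so the main missing ingredient for other designs is an analogue of Theorem 1.

## Appendix A. Proof of Proposition 3

Minimizing $\|z\|_1$ over all such representations of $\eta$ is a linear program. Its dual is

$$\max\{r^\top\eta:\ \mathbf 1^\top r=0,\ \ |\mathbf 1_S^\top r|\le\operatorname{cap}(S)\text{ for all }S\in\mathcal C\}.$$

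By Theorem 1(b), every feasible $r$ equals $A^\top f$ with $|f_e|\le\alpha/s_e$. Hence

$$r^\top\eta=f^\top A\eta\le\alpha\sum_e|(A\eta)_e|/s_e.$$

The dual is feasible and bounded, so the primal attains the same value. ∎

## Appendix B. Proof of Proposition 4

For any pair with $A^\top y'=b$ we have $(y'-y)^\top(s'-s)=(y'-y)^\top A(\pi-\pi')=0$. Expanding and dividing by $\mu$ gives

$$y'^\top s'/\mu=p^\top u+\mathbf 1^\top v-\mathbf 1^\top p.\tag{5}$$

For any $y'$, the definition of $M$ gives

$$\big(M^\top(v-p)\big)_S=\frac{\mathbf 1_S^\top(A^\top y'-b)}{\mu\operatorname{cap}(S)}.\tag{6}$$

Let $(\pi',y')$ be the central pair with parameter $\mu$. Then $u,v>0$ and $u_ev_e=1$, so $u_e+v_e\ge2$. By (6), $M^\top(v-p)=0$. Since $y'^\top s'=m\mu$, equation (5) gives $p^\top u+\mathbf 1^\top v=\sigma$. As $p\ge\mathbf 1$, it follows that $\|u\|_1+\|v\|_1\le\sigma\le13m$.

Apply Proposition 3 to $\eta=\pi-\pi'$, for which $A\eta=s'-s$. We obtain $z$ with $u=\mathbf 1+Mz$ and $\|z\|_1\le\alpha\|u-\mathbf 1\|_1\le14\alpha m$. ∎

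## Appendix C. Proof of Theorem 5

(i) Let $r=b-A^\top y'$ before the correction. Its entries sum to zero. By (6), $|\mathbf 1_S^\top r|\le\delta\mu\operatorname{cap}(S)$ for every $S\in\mathcal C$. Theorem 1, applied to $r/(\delta\mu)$, supplies the flow $f$.

Adding $f$ changes each $v_e$ by at most $2\alpha\delta$. Since $\sigma\ge m$, it also changes $\mathbf 1^\top v/\sigma$ by at most $2\alpha\delta$. Every violation is now at most $3\alpha\delta=1/100$.

(ii) Fix an arc, and put $X=\frac14+\frac34u_e$ and $Y=\frac14+\frac34v_e$. Then $s_e^+/s_e=X$. Also $y_e^+s_e/\mu\ge Y$, because $p_e\ge1$. The assumptions give

$$X,Y\ge\tfrac14-\tfrac3{160}>0.23,\qquad X+Y\ge\tfrac12+\tfrac34\big(2-\tfrac1{40}\big)>1.98.$$

From $(X-0.23)(Y-0.23)\ge0$ we get $XY\ge0.23\cdot1.75>1/3$. Thus $s_e^+\ge s_e/5$, $y_e^+>0$ and $y_e^+s_e^+\ge\mu/3$.

By (5),

$$y'^\top s'/\mu\le\sigma\big(1+\tfrac1{40}\big)-\mathbf 1^\top p=m+\tfrac{\sigma}{40}\le\tfrac{53}{40}m<\tfrac43m.$$

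On pairs with $A^\top y=b$, the gap is the linear function $c^\top y-b^\top\pi$. Therefore

$$y^{+\top}s^+\le\tfrac14\cdot12m\mu+\tfrac34\cdot\tfrac43m\mu=12m\cdot\tfrac{\mu}{3}.\qquad∎$$

## Appendix D. Proof of Lemma 6

Let $y^0$ be a feasible flow of the original network, and let $y$ be a feasible flow that uses a reverse arc. Decompose the circulation $y-y^0$ into simple cycles whose signs agree with those of $y-y^0$.

Some cycle contains a reverse arc. It traverses each of its reverse arcs forward, because $y^0$ vanishes on them. Its cost is therefore at least $2\Gamma-|V|U>0$. Subtracting this cycle from $y$ preserves feasibility and lowers the cost. So $y$ is not optimal.

For the starting point, take $\pi=\Gamma\mathbf 1_{V_1}$. An original arc has slack $c_e+\Gamma\in[\Gamma/2,3\Gamma/2]$, and a reverse arc has slack $\Gamma$.

Put $U$ units of flow on every arc, which is a circulation. Then route $b$ along a spanning tree, using each tree edge in the direction required. This adds at most $\|b\|_1\le U$ to any arc. Every product $y_es_e$ now lies in $[\Gamma U/2,3\Gamma U]$, so the pair is in $\mathcal N(\Gamma U/2)$. ∎

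## Appendix E. Proof of Lemma 7

Write $\zeta=e^\theta$ and $\zeta^*=(0,\xi^*)$. A superscript $(1)$ denotes the first $N_1$ coordinates, and $(2)$ the remaining ones. Since $K$ is skew-symmetric and $\zeta\ge0$,

$$\langle\zeta-\zeta^*,K\zeta+\ell\rangle=\langle\zeta^{(1)},G\xi^*-g\rangle\le0.\tag{7}$$

**The potential.** Define

$$\psi_i(t)=e^t-\zeta_i^*\big(t-\log(2\rho)\big),\qquad \Phi=\rho+\sum_{i=1}^N\big(\psi_i(\theta_i)+\psi_i(\phi_i)\big).$$

Using $x\le e^x$ and $0\le\zeta_i^*\le\rho$, we get $\zeta_i^*(t-\log(2\rho))\le e^t/2$. Hence $\psi_i(t)\ge e^t/2$, and

$$\Phi\ge\rho,\qquad\sum_i(e^{\theta_i}+e^{\phi_i})\le2\Phi.\tag{8}$$

The initial value satisfies $\Phi_0\le\rho+2N+2\rho\log(2\rho)\le5\rho\log(2\rho)=Q/60$.

**The estimator.** At the start of every step, $|e^{\theta_i/2}-e^{\phi_i/2}|\le1$ and $e^{\phi_i}\le Q$. Consequently

$$|e^{\theta_i}-e^{\phi_i}|\le1+2e^{\phi_i/2},\qquad\zeta_i\le4Q,\qquad h\lambda_i\le72h\Delta TQ\le1.$$

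Conditionally on the past, the $\nu_i$ are independent and satisfy

$$\mathbb E\nu_i=h\zeta_i,\qquad\operatorname{Var}\nu_i\le\frac{h(e^{\theta_i}-e^{\phi_i})^2}{\lambda_i}\le\frac h{8\Delta T},\qquad|\nu_i|\le hQ+\frac1{8\Delta T}.\tag{9}$$

Let $\beta=K\nu+h\ell$ be the increment in Step 3. Each row of $K$ has at most $\Delta$ nonzeros, all of magnitude at most one. Therefore

$$|\beta_j|\le\Delta hQ+\frac1{8T}+h\rho\le1,\qquad|\mathbb E\beta_j|\le5h\Delta Q,\qquad\operatorname{Var}\beta_j\le\frac h{8T}.$$

By the choice of $h$,

$$\mathbb E\beta_j^2\le25h^2\Delta^2Q^2+\frac h{8T}\le\frac h{4T}.$$

**The update.** For $|\beta_j|\le1$ we have $e^{\beta_j}\le1+\beta_j+\beta_j^2$. Hence

$$\psi_j(\theta_j+\beta_j)-\psi_j(\theta_j)\le(\zeta_j-\zeta_j^*)\beta_j+\zeta_j\beta_j^2.$$

Sum over $j$ and use (7) and (8). The expected change of $\Phi$ in Step 3 is at most

$$h\langle\zeta-\zeta^*,K\zeta+\ell\rangle+\frac h{4T}\sum_j\zeta_j\le\frac h{2T}\Phi.\tag{10}$$

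**The refreshes.** A refresh preserves $\theta_i+\phi_i$, so the linear terms of $\Phi$ do not change. It lowers $\Phi$ by

$$e^{\theta_i}+e^{\phi_i}-2e^{(\theta_i+\phi_i)/2}=(e^{\theta_i/2}-e^{\phi_i/2})^2>1.$$

Let $W_t$ be the value of $\Phi$ after $t$ steps plus half the number of refreshes so far. Freeze it if the algorithm aborts. By (10) and the last display, $W_t(1+h/T)^{-t}$ is a nonnegative supermartingale. (The slack in these constants is used in Appendix I.) For $t\le T/h$, this and the maximal inequality give

$$\mathbb EW_t\le e\,\Phi_0,\qquad\Pr\Big[\max_tW_t\ge30\Phi_0\Big]\le\frac e{30}<\frac1{10}.\tag{11}$$

By (8), an abort requires $\Phi>Q/2\ge30\Phi_0$. This bounds the probability of aborting. The first inequality in (11) bounds the expected number of refreshes by $2e\Phi_0$.

**The firings.** By (8) and $N\le\rho$,

$$\sum_i\lambda_i\le8\Delta T\sum_i(2+8e^{\phi_i})\le144\Delta T\Phi.$$

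Over $T/h$ steps, the expected number of firings is at most $144e\Delta T^2\Phi_0=\mathcal O(\Delta\rho\log^3\rho)$.

**The output.** Suppose the algorithm does not abort. Refreshes preserve $\theta+\phi$, so at the end $\theta+\phi=KZ+T\ell$. The first block of this identity gives

$$GZ^{(2)}-Tg=\theta^{(1)}+\phi^{(1)}\le2\log(4Q)\,\mathbf 1\le T\mathbf 1.$$

Dividing by $T$ finishes the proof. ∎

## Appendix F. Proof of Lemma 8

Call $i$ and $j$ neighbors if $K_{ij}\ne0$. As long as neither $j$ nor a neighbor of $j$ fires or is refreshed, every step adds the constant $h(Ke^\phi+\ell)_j$ to $\theta_j$ and the constant $he^{\phi_j}$ to $Z_j$. Store these two slopes, the last step at which $j$ was touched, and its values at that step. The current values can then be recovered in constant time.

Keep two alarms for each $j$ in a priority queue.

- The first is its next firing step. The waiting time is geometric with parameter $h\lambda_j$, and it is redrawn whenever $j$ fires or is refreshed. The rate $\lambda_j$ changes only when $j$ is refreshed, so this reproduces the Bernoulli draws exactly.
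- The second is the first step at which the linear trajectory of $\theta_j$ leaves the interval $I_j=\{t:|e^{t/2}-e^{\phi_j/2}|\le1\}$. It is computed in constant time and may be infinite.

Jump to the earliest step that has an alarm, and process it as follows.

1. Compute the corrections of all firing coordinates from their values at the start of the step.
2. Add these corrections to their own $Z$ entries and, with coefficients from $K$, to the $\theta$ entries of their neighbors.
3. Test those neighbors, and all coordinates whose second alarm rang, for a refresh. No other coordinate can need one.
4. For each refreshed coordinate, perform the abort test, and update the values and slopes of that coordinate and its neighbors.
5. Recompute the second alarm of every coordinate touched.

A firing or refresh touches $\mathcal O(\Delta)$ coordinates, at a cost of $\mathcal O(\log N)$ each. A second alarm that rings without causing a refresh must coincide with the firing of a neighbor, and is charged to that firing. ∎

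## Appendix G. Proof of Lemma 10

Let $D=1+\lceil\log_2(2m)\rceil$. Let $q$ be a positive probability vector on at most $2m$ indices. Place the indices at the leaves of a balanced binary tree with at most $D$ levels. Identify a node with the set $I$ of leaves below it, and write $q(I)=\sum_{j\in I}q_j$. Introduce one variable $t_I$ per node. We use two kinds of trees.

A *split tree* with scalar input $a$ has the equations

$$t_{\rm root}=a,\qquad t_J=\frac{q(J)}{q(I)}\,t_I\quad\text{for each child $J$ of $I$}.$$

Its exact solution is $t_I=q(I)a$, which has $\ell_1$ norm at most $D|a|$. If every equation has residual at most $\epsilon$, then leaf $j$ is within $D\epsilon$ of $q_ja$. This follows by induction from the root, since all coefficients are at most one.

A *merge tree* with inputs $a_j$ has the equations

$$t_{\{j\}}=a_j,\qquad t_I=\sum_{J\text{ child of }I}\frac{q(J)}{q(I)}\,t_J.$$

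In its exact solution, $t_I$ is a weighted average of the inputs in $I$. So $|t_I|\le\sum_{j\in I}|a_j|$, and the $\ell_1$ norm is at most $D\sum_j|a_j|$. If every equation has residual at most $\epsilon$, then the root is within $D\epsilon$ of $\sum_jq_ja_j$. This follows by induction from the leaves, since averaging does not increase the largest error.

**The system.** Treat $z$, $u$ and $v$ as separate variables, and impose the following constraints.

1. For each $S\in\mathcal C$, use a split tree with input $z_S$ and weights $q_e=|M_{eS}|$, $e\in\partial S$. Call its leaves $t_{S,e}$.
2. For each arc, require $u_e=1+\sum_{S:e\in\partial S}\operatorname{sign}(M_{eS})\,t_{S,e}$.
3. For each arc, require $u_e\ge0$, $v_e\ge0$ and $u_e+v_e\ge2$.
4. For each $S$, use a merge tree with the same weights and inputs $\operatorname{sign}(M_{eS})v_e$. Require its root to equal $(M^\top p)_S$.
5. Use one merge tree with inputs $(u,v)$ and weights $(p,\mathbf 1)/\sigma$. Require its root to be at most one.

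Write each equation as two inequalities. By Theorem 1(a), an arc lies in at most $2\alpha$ of the sets $\partial S$. The system therefore has $\mathcal O(\alpha m)$ rows and columns, each with $\mathcal O(\alpha)$ nonzeros, and all coefficients lie in $[-1,1]$. It can be built in time $\mathcal O(\alpha m\log(2\alpha m))$.

The solution in Proposition 4 extends to an exact solution of this system. Its $\ell_1$ norm is at most

$$(1+D)\|z\|_1+2\alpha D\|v\|_1+(1+D)(\|u\|_1+\|v\|_1)=\mathcal O(\alpha Dm).$$

**The error.** Take any point with residuals at most $\epsilon$. Items 1 and 2 give

$$\|u-\mathbf 1-Mz\|_\infty\le(2\alpha D+1)\epsilon.$$

Items 3 to 5 show that $(u,v)$ violates the constraints of (4) by at most $(D+1)\epsilon$. Now replace $u$ by $\mathbf 1+Mz$. In each constraint of (4), the coefficients of $u$ have $\ell_1$ norm at most one. So $(z,v)$ is a $5\alpha D\epsilon$-solution.

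Apply Theorem 9 with $\epsilon=1/(1500\alpha^2D)$. Here $\Delta=\mathcal O(\alpha)$ and $\bar\rho=\mathcal O(\alpha^3D^2m)$, which gives the stated time. ∎

## Appendix H. Proof of Theorem 13

Add a coordinate $w_0=0$ and put $P=n+d$. Each of the $P$ terms of $F$ is then a convex function of a difference $w_k-w_j$. Let $\delta=\epsilon/(8PL)$. Let $w^*$ be a minimizer, with value $F^*$, and let $w$ be the current point of the box.

**The model.** Consider a term $f$ whose current argument is $t_0$. Let $\hat f$ interpolate $f$ linearly at $t_0$, at $\pm2B$, and at all points $t_0\pm2^i\delta$ with $i\ge0$ that lie in $[-2B,2B]$. Extend it linearly outside this interval. Then $\hat f$ is convex and $L$-Lipschitz, has $\mathcal O(\log(B/\delta))$ pieces, and satisfies $\hat f\ge f$ on $[-2B,2B]$.

For every $t_1\in[-2B,2B]$ we claim that

$$\hat f\Big(\frac{t_0+t_1}2\Big)\le\frac{f(t_0)+f(t_1)}2+L\delta.\tag{12}$$

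If $|t_1-t_0|<\delta$, this follows from the Lipschitz bounds. Otherwise there is an interpolation point $t'$ between the midpoint and $t_1$. At the midpoint, $\hat f$ lies below the chord of $f$ from $t_0$ to $t'$. That chord lies below the chord from $t_0$ to $t_1$, which proves (12).

Let $\hat F$ be the sum of the interpolants, and let $w^+$ minimize it over the box to accuracy $\epsilon/8$. Comparing with $(w+w^*)/2$ and using (12) gives

$$F(w^+)-F^*\le\tfrac12\big(F(w)-F^*\big)+\epsilon/4.$$

Since $F(0)-F^*\le2PLB$, after $\mathcal O(\log(PLB/\epsilon))$ such steps from $w=0$ the error is at most $\epsilon$.

**Minimizing the model.** Add to $\hat F$ the penalty

$$PL\sum_{j=1}^d\big[(w_j-w_0-B)_++(w_0-w_j-B)_+\big].$$

When $w_0=0$, clipping a coordinate to $[-B,B]$ does not increase the penalized function. That function is also invariant under adding a constant to all coordinates. It therefore suffices to minimize it over $\mathbb R^{d+1}$, and then shift and clip.

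A convex piecewise-linear function is an affine function plus a nonnegative combination of hinges. Moreover, $(w_k-w_j-t)_+=\max\{w_k-t,w_j\}-w_j$. Up to a constant, the penalized function thus has the form

$$a^\top w+\sum_i\gamma_i\max\{w_{k_i}-t_i,\,w_{j_i}\},\qquad\gamma_i\ge0,$$

with $\mathcal O(P\log(B/\delta))$ summands.

Create a vertex $j$ of demand $a_j$ for each coordinate. For each summand create a vertex $q_i$ of demand $\gamma_i$, an arc $(k_i,q_i)$ of cost $t_i$, and an arc $(j_i,q_i)$ of cost zero. With $\pi_j=-w_j$, dual feasibility in (2) says exactly that

$$-\pi_{q_i}\ge\max\{w_{k_i}-t_i,w_{j_i}\}.$$

So maximizing $b^\top\pi$ to accuracy $\epsilon/8$ minimizes the penalized function to the same accuracy.

The network is bipartite, and the penalty terms make it connected. Its dual program is feasible and bounded, so it has a feasible flow. Its data are bounded by a polynomial in $PLB/\epsilon$. Theorem 11 completes the proof. ∎

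## Appendix I. Finite precision

Consider the integer problem of Theorem 12, taking the subroutines of Section 3.3 as stated there. Let $\tau$ be a power of two that is a sufficiently small inverse polynomial in $2mU$. We check that Algorithms 1 and 2 tolerate rounding at this scale.

**The input of the inner loop.** Take $\rho$ to be an integer. Round the entries of $G$ toward zero to multiples of $\tau$. Raise each $g_i$ to a multiple of $\tau$, by an amount in $[\rho\tau,2\rho\tau]$, and cap it at $\rho$. Then $\xi^*$ remains feasible. Since $|\nu_i|\le1$, the output has entries of magnitude at most $1/h$. Its residual in the original system therefore grows by at most $(\Delta/h+2\rho)\tau\le1$. Halving the target accuracy in Theorem 9 absorbs this.

**The inner loop.** Make three changes.

1. Use as $\lambda_i$ a power of two between 25 and 100 times the stated value. In $\nu_i$, replace the exponentials by multiples of $\tau$ within distance $\tau$.
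2. Round the endpoints of $I_i$, so that a refresh occurs only if $|e^{\theta_i/2}-e^{\phi_i/2}|>1$, and always occurs if this quantity exceeds two.
3. In a refresh, split $\theta_i+\phi_i$ into two multiples of $h\tau^2$ that have exactly this sum and differ by at most $\tau$.

All entries of $\theta$, $\phi$ and $Z$ are now multiples of $h\tau^2$ of polynomial magnitude, and they are updated exactly. The numerator of a correction is at most $5(1+2e^{\phi_i/2})$. So the last two bounds of (9) persist, as do $\zeta_i\le4Q$, $h\lambda_i\le1$ and the bounds on $\beta_j$.

The mean of $\nu_i$ changes by at most $h\tau$. By (8), this adds at most $3\Delta h\tau\Phi\le h\Phi/(2T)$ to (10). A refresh lowers $\Phi$ by at least $1-\mathcal O(Q\tau^2)\ge1/2$. Thus $W_t(1+h/T)^{-t}$ is still a supermartingale, and the rest of Appendix E is unchanged.

The abort threshold may be rounded down by one percent, since $e/(0.99\cdot30)<1/10$. Geometric waiting times, truncated at $T/h$, can be sampled to total variation distance $\tau$. Only polynomially many are drawn, so this changes the failure probability negligibly.

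**The outer loop.** Round $\pi'$ and $y'$ to multiples of $\tau$, and restore $A^\top y'=b$ exactly along a spanning tree. The slacks and $\mu$ lie between inverse-polynomial and polynomial bounds, so $u$ and $v$ change by at most $1/1000$. The violations remain below the tolerance $1/40$ of Theorem 5(ii). Step 4 adds two bits per accepted iteration, and Step 5 is an exact rational test. Hence all these numbers have $\mathcal O(\log(2mU))$ bits. ∎
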